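# Counting Held-Out Tests: A Short Proof of the Pick-to-Learn Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalization bound is easier to trust and to adapt when its proof can be read in full. The bound for the meta-algorithm Pick-to-Learn (P2L) of (Paccagnan et al., 2023) rests on a compression theorem that was first proved by infinite-dimensional duality, and recently by a recursion over sample sizes. We prove the P2L bound, with the same assumptions and constants, by one application of Markov's inequality. The idea is to average a held-out test score over all splits of the dataset. The average has mean at most one for every learning algorithm, and a count of subsets shows that it is large whenever the bound fails.

## 1 Introduction

Testing a hypothesis on held-out examples is the most elementary way to certify it. Sample compression (Littlestone & Warmuth, 1986; Floyd & Warmuth, 1995; Graepel et al., 2005) lets the learner choose the held-out examples after seeing the data, at the price of a union bound. The price drops when the compression is *stable*, or *preferent*, meaning that deleting unselected examples does not change the selection (Bousquet et al., 2020; Hanneke & Kontorovich, 2021). Sharp bounds for this case were obtained in (Campi & Garatti, 2023) by dualizing an optimization problem over measures.

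P2L (Paccagnan et al., 2023) makes these bounds available for any learning algorithm. The main result of that paper, Theorem 4.2, bounds the risk in terms of the number of examples picked. Its proof verifies two structural properties of P2L, invokes the duality-based theorem to control the probability that a new example changes the compression, compares this probability with the risk, and finally enlarges the sample space to allow for atoms.

The shortest earlier route known to us replaces duality with the elementary argument of (Paccagnan & Tirlea, 2026). That argument first assumes that there are no atoms. It uses exchangeability to build a triangular array of probabilities, indexed by sample size and compression size, and combines an inequality along the rows with a recursion along the columns. Atoms are treated separately, and the transfer to P2L is still needed. Related recursions between consecutive sample sizes, obtained by deleting one example, appear in (Calafiore, 2026).

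Our proof stays with the given dataset and has two steps.

1. Train on a subset and test on its complement. Score zero if the test fails, and the reciprocal of the probability of passing if it succeeds. Every score has mean at most one, so the same holds for an average of the scores.
2. Every subset that contains the examples picked by P2L yields the same hypothesis and passes its test. The scores of these subsets add up to the main sum in the definition of the bound.

Markov's inequality then gives the theorem. The proof needs no array, recursion, exchangeability argument or probability of change of compression, and atoms require no separate treatment.

The ingredients have precedents. The held-out calculation and the weights we place on subsets are those of classical compression bounds (see also Langford, 2005). Training on a superset of a stable compression set is the idea of (Bousquet et al., 2020), where one such superset is found in a fixed family and a union bound is applied. Counting the subsamples that contain a defining set is familiar from (Clarkson & Shor, 1989). Averaging nonnegative variables of mean at most one is the standard way to merge e-values (Vovk & Wang, 2021), and is applied to data splits in (Wasserman et al., 2020). Our contribution is the observation that adding the scores of *all* the supersets gives the sharp bound directly.

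**Structure of the paper.** Sections 2 and 3 fix the notation and recall P2L, and Section 4 states the theorem. Section 5 applies the argument to general preferent compressions, and Section 6 concludes. The proofs are in Appendix A and rely on none of the cited results.

## 2 Mathematical Preliminaries

Examples belong to a set $\mathcal Z$ and hypotheses to a set $\mathcal H$. A dataset is a multiset $D=\{z_1,\dots,z_N\}$ with $N\ge1$. Unions, differences, inclusions and cardinalities of multisets take multiplicity into account. We write $[N]=\{1,\dots,N\}$ and, for $I\subseteq[N]$, let $D_I$ be the multiset $\{z_i:i\in I\}$.

Random quantities are in boldface. The examples $\boldsymbol z_1,\dots,\boldsymbol z_N$ that form $\boldsymbol D$, and a further example $\boldsymbol z$, are i.i.d. with an arbitrary distribution. As in (Paccagnan et al., 2023), all quantities are assumed measurable.

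## 3 The Meta-Algorithm P2L

An instance of P2L consists of three arbitrary objects:

- a learning algorithm $L$, which maps finite lists of examples to $\mathcal H$;
- an initial hypothesis $h_0$;
- for each $h\in\mathcal H$, a total order $\le_h$ on $\mathcal Z\cup\{\mathtt{Stop}\}$, where $\mathtt{Stop}\notin\mathcal Z$.

We call $h$ *appropriate* for $z$ if $z\le_h\mathtt{Stop}$, and write $\max_h$ for the maximum under $\le_h$.

**Algorithm 1** (P2L, denoted $\mathcal A(D)$)

1. Set $T=\emptyset$ and $h=h_0$.
2. Compute $\bar z=\max_h\big((D\setminus T)\cup\{\mathtt{Stop}\}\big)$.
3. If $\bar z=\mathtt{Stop}$, return $(h,T)$.
4. Add $\bar z$ to $T$. Let $h$ be the output of $L$ on the elements of $T$, listed in the order in which they were picked. Go to step 2.

The algorithm is defined on every finite multiset, including the empty one, and halts after at most $|D|$ picks.

## 4 Statistical Risk and Main Result

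**Definition 4.1 (Statistical Risk).** For $h\in\mathcal H$, let $R(h)=\mathbb P\{\mathtt{Stop}\le_h\boldsymbol z\}$, the probability that $h$ is not appropriate for a new example.

For $0\le k<N$, $m\ge k$, $\varepsilon<1$ and $\delta\in(0,1)$, put

$$
a_{k,m}(\varepsilon)=\frac{\binom mk}{\binom Nk}(1-\varepsilon)^{m-N},
\qquad
\Psi_{k,\delta}(\varepsilon)=\frac{\delta}{2N}\sum_{m=k}^{N-1}a_{k,m}(\varepsilon)+\frac{\delta}{6N}\sum_{m=N+1}^{4N}a_{k,m}(\varepsilon).
$$

Let $\bar\varepsilon(k,\delta)$ be the unique root of $\Psi_{k,\delta}(\varepsilon)=1$ with $k/N\le\varepsilon<1$, and set $\bar\varepsilon(N,\delta)=1$. Existence and uniqueness of the root are checked in Remark A.3.

**Theorem 4.2 (Theorem 4.2 of Paccagnan et al., 2023).** *If $(\boldsymbol h,\boldsymbol T)=\mathcal A(\boldsymbol D)$ and $\delta\in(0,1)$, then*

$$
\mathbb P\{R(\boldsymbol h)\le\bar\varepsilon(|\boldsymbol T|,\delta)\}\ge1-\delta .
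$$

The proof occupies Appendices A.1 and A.2. It bounds the probability of failure by $\delta/(2-\delta)$, which is smaller than $\delta$.

## 5 Application to Preferent Compression

The simplification is not specific to P2L. The same argument proves the general result treated in (Paccagnan & Tirlea, 2026).

Let $c$ assign to each finite multiset $U$ a sub-multiset $c(U)$. Call $c$ *preferent* if $c(U)\subseteq V\subseteq U$ implies $c(V)=c(U)$. For a fixed dataset $D$, let

$$
\phi(D)=\mathbb P\{c(c(D)\cup\{\boldsymbol z\})\ne c(D)\}.
$$

For $k<N$, let $\varepsilon_k\in(0,1)$ solve $\frac\delta N\sum_{m=k}^{N-1}a_{k,m}(\varepsilon)=1$. There is exactly one solution, since on $[0,1)$ the left side increases strictly and continuously from at most $\delta$ to infinity. Set $\varepsilon_N=1$.

**Proposition 5.1 (Theorem 4 of Campi & Garatti, 2023).** *If $c$ is preferent, then $\mathbb P\{\phi(\boldsymbol D)\le\varepsilon_{|c(\boldsymbol D)|}\}\ge1-\delta$.*

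The proof is in Appendix A.3.

## 6 Conclusions, Limitations and Future Research

The P2L bound follows from Markov's inequality applied to an average of held-out test scores. This average is only a proof device and never has to be computed.

**Scope.** Theorem 4.2 and Proposition 5.1 are known results, and our contribution is their proof. We do not treat the lower bound on the probability of change of compression in (Campi & Garatti, 2023), which is not part of Theorem 4.2.

**Beyond preference.** The probabilistic step holds for every algorithm, and the structure of P2L is used only to count subsets of the observed dataset. It would be interesting to carry out this count for algorithms that reproduce their output on many supersets of the selected examples, though not on all of them.

## References

Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. Proper learning, Helly number, and an optimal SVM bound. In *Conference on Learning Theory*, PMLR 125:582–609, 2020.

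Calafiore, G. C. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.

Campi, M. C. and Garatti, S. Compression, generalization and learning. *Journal of Machine Learning Research*, 24(339):1–74, 2023.

Clarkson, K. L. and Shor, P. W. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

Floyd, S. and Warmuth, M. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21:269–304, 1995.

Graepel, T., Herbrich, R., and Shawe-Taylor, J. PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification. *Machine Learning*, 59:55–76, 2005.

Hanneke, S. and Kontorovich, A. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *Algorithmic Learning Theory*, PMLR 132:697–721, 2021.

Langford, J. Tutorial on practical prediction theory for classification. *Journal of Machine Learning Research*, 6:273–306, 2005.

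Littlestone, N. and Warmuth, M. Relating data compression and learnability. Unpublished manuscript, 1986.

Paccagnan, D. and Tirlea, M. Preferent compression bounds are tight. arXiv:2609.36030, 2026.

Paccagnan, D., Campi, M. C., and Garatti, S. The Pick-to-Learn algorithm: Empowering compression for tight generalization bounds and improved post-training performance. In *Advances in Neural Information Processing Systems*, 36, 2023.

Vovk, V. and Wang, R. E-values: Calibration, combination and applications. *Annals of Statistics*, 49(3):1736–1754, 2021.

Wasserman, L., Ramdas, A., and Balakrishnan, S. Universal inference. *Proceedings of the National Academy of Sciences*, 117(29):16880–16890, 2020.

# Appendix

## A Proof of Theorem 4.2 and Additional Results

### A.1 Held-Out Scores Have Mean at Most One

For each proper subset $I\subsetneq[N]$, let $\boldsymbol h_I$ be a hypothesis computed from $(\boldsymbol z_i)_{i\in I}$ by any fixed rule. With the convention $1/0=\infty$, define the score

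$$
\boldsymbol X_I=
\begin{cases}
1/(1-R(\boldsymbol h_I))^{N-|I|} & \text{if $\boldsymbol h_I$ is appropriate for every $\boldsymbol z_i$ with $i\notin I$,}\\
0&\text{otherwise.}
\end{cases}
$$

Average the scores over the subsets of each size, and then over the sizes:

$$
\boldsymbol W=\frac1N\sum_{m=0}^{N-1}\frac{1}{\binom Nm}\sum_{|I|=m}\boldsymbol X_I .
$$

**Lemma A.1.** $\mathbb E[\boldsymbol W]\le1$.

*Proof.* Condition on $(\boldsymbol z_i)_{i\in I}$, which fixes $h_I$. By independence, $h_I$ is appropriate for all the other examples with probability $p=(1-R(h_I))^{N-|I|}$. So $\boldsymbol X_I$ equals $1/p$ with probability $p$, and is zero otherwise. Its conditional mean is $1$ if $p>0$ and $0$ if $p=0$. Hence $\mathbb E[\boldsymbol X_I]\le1$, and $\boldsymbol W$ is a convex combination of these variables. $\square$

### A.2 Proof of main result

We need one deterministic fact about P2L.

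**Lemma A.2.** *Let $(h,T)=\mathcal A(D)$. Then $h$ is appropriate for every element of $D\setminus T$, and $\mathcal A(V)=(h,T)$ whenever $T\subseteq V\subseteq D$.*

*Proof.* The first claim is the stopping condition. For the second, suppose that the runs on $D$ and $V$ have picked the same list so far, as is true at the start. They then hold the same hypothesis, and every candidate in step 2 of the run on $V$ is also a candidate in the run on $D$. The maximum in the run on $D$ is either $\mathtt{Stop}$ or a remaining element of $T$, so it is available in the run on $V$ and is the maximum there too. By induction, the two runs coincide. $\square$

*Proof of Theorem 4.2.* Let $\boldsymbol h_I$ be the hypothesis returned by $\mathcal A(\boldsymbol D_I)$. Fix a realization on which the bound fails, so that $R(h)>\varepsilon$, where $k=|T|$ and $\varepsilon=\bar\varepsilon(k,\delta)$. Since $R(h)\le1$, we have $k<N$. Choose any $J\subseteq[N]$ with $D_J=T$.

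By Lemma A.2, if $J\subseteq I\subsetneq[N]$, then $h_I=h$ and $h$ is appropriate for every $z_i$ with $i\notin I$. For these sets, $X_I\ge(1-\varepsilon)^{|I|-N}$. For $k\le m<N$, the fraction of the sets of size $m$ that contain $J$ is $\binom{N-k}{m-k}\big/\binom Nm=\binom mk\big/\binom Nk$. All the other scores are nonnegative, so

$$
W\ \ge\ \frac1N\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}(1-\varepsilon)^{m-N}
=\frac1N\sum_{m=k}^{N-1}a_{k,m}(\varepsilon). \tag{1}
$$

To handle the second sum in $\Psi_{k,\delta}$, note that

$$
a_{k,N}(\varepsilon)=1,\qquad
\frac{a_{k,m}(\varepsilon)}{a_{k,m-1}(\varepsilon)}=\frac{1-\varepsilon}{1-k/m}\quad(m>k). \tag{2}
$$

Because $\varepsilon\ge k/N$, the ratio is at most one for $m>N$. Each of the $3N$ terms of the second sum is therefore at most one. Together with (1), this gives

$$
1=\Psi_{k,\delta}(\varepsilon)\le\frac\delta2\,W+\frac\delta2 .
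$$

Thus $W\ge(2-\delta)/\delta$ whenever the bound fails. By Markov's inequality and Lemma A.1,

$$
\mathbb P\{R(\boldsymbol h)>\bar\varepsilon(|\boldsymbol T|,\delta)\}
\le\mathbb P\Big\{\boldsymbol W\ge\frac{2-\delta}{\delta}\Big\}
\le\frac{\delta}{2-\delta}\le\delta. \qquad\square
$$

**Remark A.3 (The root is well defined).** Let $k<N$. At $\varepsilon=k/N$, the ratio in (2) is at least one for $k<m\le N$ and at most one for $m>N$. Hence every $a_{k,m}(k/N)$ is at most one, and $\Psi_{k,\delta}(k/N)\le\delta<1$. The function $\Psi_{k,\delta}$ is a positive combination of integer powers of $1-\varepsilon$, at least one of which has a negative exponent. It is therefore continuous and convex on $[k/N,1)$ and tends to infinity at $1$. It follows that it takes the value one exactly once on this interval.

### A.3 An extension: arbitrary preferent compressions

*Proof of Proposition 5.1.* Lemma A.1 does not use the orders $\le_h$. It needs only a notion of appropriateness, with $R$ the probability of being inappropriate. Take finite multisets as hypotheses, and call $S$ appropriate for $z$ if $c(S\cup\{z\})=S$. Put $h_I=c(D_I)$ and $h=T=c(D)$, so that $R(h)=\phi(D)$.

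Preference gives both conclusions of Lemma A.2. Indeed, $c(V)=T$ whenever $T\subseteq V\subseteq D$, and taking $V=T\cup\{z\}$ shows that $h$ is appropriate for each $z\in D\setminus T$. If $k=|T|$ and $\phi(D)>\varepsilon_k$, then $k<N$ and the count leading to (1) gives

$$
W\ge\frac1N\sum_{m=k}^{N-1}a_{k,m}(\varepsilon_k)=\frac1\delta .
$$

By Markov's inequality and Lemma A.1, this has probability at most $\delta$. $\square$

### A.4 The proof in retrospect

If we keep only the score of $I=J$ in (1), Markov's inequality gives the classical compression bound

$$
R(h)\le1-\left(\frac{\delta}{N\binom Nk}\right)^{1/(N-k)}\qquad(k<N)
$$

with confidence $1-\delta$. The classical bound and the sharp bound thus come from the same random variable. Preference allows us to keep the scores of all the proper subsets of $[N]$ that contain $J$.

The table compares our proof with the shortest earlier route to Theorem 4.2.

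| Step in the earlier route | Source | In this proof |
|---|---|---|
| P2L is preferent | Paccagnan et al. (2023), Lemma A.6 | Kept, as Lemma A.2 |
| An inappropriate example changes the compression | Paccagnan et al. (2023), Lemma A.8 | Not needed |
| Reduction to distributions without atoms | Paccagnan & Tirlea (2026) | Not needed |
| Decomposition by exchangeability, row inequality, column recursion, and their combination | Paccagnan & Tirlea (2026) | Replaced by $p\cdot(1/p)=1$, the count (1), and Markov's inequality |
| Passage from $\varepsilon_k$ to $\bar\varepsilon(k,\delta)$ | Campi & Garatti (2023), Proposition 8 | The ratio (2) |

The earlier argument partitions an event according to which indices form the compression, so those indices must be unique. This is why it has to exclude atoms at first. Here the expectation is taken for each fixed $I$ before any compression is considered, and $J$ appears only in a deterministic lower bound. If repeated examples allow several choices of $J$, any one of them will do.
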